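\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{\textbf{Matrix L\'evy processes as covariations and limits of covariations, with rates uniform in the dimension for the Bercovici--Pata ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix subordinator with rank one jumps is known to be the quadratic variation of a vector L\'evy process. It is also known that, for fixed $d$, the Hermitian L\'evy processes $M_d$ that model the Bercovici--Pata bijection are limits of covariations. We determine all matrix L\'evy processes that are covariations of jointly L\'evy processes with $q$ columns, and all limits in law of such covariations. We then study the least expected uniform error on $[0,1]$, in operator norm, with which $M_d$ can be coupled to a covariation with $q=1$ and jump rate at most $nd$. For every infinitely divisible law $\mu$, this error lies between $c\,\eps_\mu(9n)$ and $C(1+d^{-1}\log n)\eps_\mu(n)$, where $\eps_\mu(n)=O(n^{-1/2})$ is explicit and $c,C$ are absolute constants. If $\mu$ has a Gaussian part and its L\'evy measure has Blumenthal--Getoor index less than two, the exact order is $n^{-1/2}(1+d^{-1}\log n)$, jointly in $n$ and $d$.
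\end{abstract}

\section{Introduction}

Infinitely divisible random matrices form a link between classical and free probability. The bijection $\Lambda$ of Bercovici and Pata \cite{BP} sends an infinitely divisible law $\mu$ on $\R$ to a free infinitely divisible law. Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} obtained $\Lambda(\mu)$ as the limiting spectral distribution of infinitely divisible $d\times d$ Hermitian matrices. These are the values at time one of L\'evy processes $M_d$ with rank one jumps, which we call BGCD processes. The spectral dynamics of closely related ensembles is studied in \cite{PPR}.

The paths of such processes were investigated by Dom\'inguez-Molina, P\'erez-Abreu and Rocha-Arteaga \cite{DPR}. They represented each matrix subordinator with rank one jumps as the quadratic variation of a L\'evy process in $\mathbb{C}^d$. A general BGCD process has unbounded variation and admits no such representation. For it they proved that, with $d$ fixed, suitable covariations of $\mathbb{C}^d$-valued L\'evy processes converge to $M_d$ in probability, uniformly on bounded intervals.

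Two questions remain. One is which processes can be represented or approximated in this way. The other is how many jumps a given accuracy requires. The second matters because the ensembles are meant to be used as $d\to\infty$.

In this paper we answer the first question for all matrix L\'evy processes and give two-sided bounds for the second for all BGCD processes. Section 4 shows that the covariations of L\'evy processes with $q$ columns are exactly the L\'evy processes of bounded variation whose jumps have rank at most $q$. Section 6 identifies their limits, which must also satisfy a condition on the Gaussian covariance. For $q=1$, the unitarily invariant Hermitian limits are precisely the BGCD processes. This is a converse to the approximation theorem of \cite{DPR}.

Our main result, Theorem \ref{Rate}, is quantitative. Let $\mu$ have Gaussian variance $a^2$ and L\'evy measure $\nu$, and put
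\begin{equation}\label{eps}
H_\mu(\eps)=\frac{a^2}{\eps^2}+\int\Big(\frac{\beta^2}{\eps^2}\wedge1\Big)\nu(\dd\beta),\qquad
\eps_\mu(n)=\inf\{\eps>0:H_\mu(\eps)\le n\}.
\end{equation}
For $n,d\ge1$ define, with the operator norm,
\begin{equation}\label{err}
e_{n,d}(\mu)=\inf\,\E\sup_{t\le1}\big\|M_d(t)-[X,Y^*](t)\big\|.
\end{equation}
The infimum is over all L\'evy processes $(X,Y)$ in $\mathbb{C}^d\times\mathbb{C}^d$ for which $[X,Y^*]$ has jump rate at most $nd$, and over all couplings with $M_d$. We prove that for every $\mu$, with absolute constants,
\[
c\,\eps_\mu(9n)\le e_{n,d}(\mu)\le C\Big(1+\frac{\log n}{d}\Big)\eps_\mu(n).
\]
In particular the approximation is uniform in $d$. When $d\ge\log n$, the bounds agree up to constants and the change from $n$ to $9n$. Theorem \ref{Exact} shows that the term $d^{-1}\log n$ is necessary if $a>0$ and $\int_{|\beta|\le1}|\beta|^\alpha\nu(\dd\beta)<\infty$ for some $\alpha<2$.

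The closest earlier quantitative results are the strong approximations of Koml\'os, Major and Tusn\'ady \cite{KMT}, Sakhanenko \cite{Sak} and Zaitsev \cite{Za}. The last was applied to the small jumps of L\'evy processes by Dereich \cite{De}. These results carry a full logarithmic factor, and the multidimensional constants grow with the dimension. The matrix results of \cite{BvH} and \cite{Br} compare a single sum with a Gaussian matrix. Compound Poisson approximations with matched moments, which we use, appear in \cite{Ta,KOT} in the study of weak errors.

The upper bound rests on a coupling theorem proved in Section 5, and several of its ingredients have precedents. Dyadic constructions go back to \cite{KMT}. Stein kernels were used for strong approximation by Chatterjee \cite{Ch}, and for transport along a Gaussian interpolation by Ledoux, Nourdin and Peccati \cite{LNP}. Coupling with a polynomial perturbation of a Gaussian vector is used by Davie \cite{Da} and Zh\=ang \cite{Zh}. Here we construct such a perturbation for the entire matrix path and control the remainder in operator norm, uniformly in $d$. Sections 2 and 3 contain the notation and the auxiliary results.

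\section{Preliminaries on matrix L\'evy processes and couplings}

We regard the space $\mathbb{M}_{d\times d'}$ of complex matrices as a real Euclidean space with $\langle A,B\rangle=\operatorname{Re}\tr(AB^*)$. The Frobenius norm is $|A|$ and the operator norm is $\|A\|$. The Hermitian matrices form $\mathbb{H}_d$, and those of trace zero form $\mathbb{V}_d$. For a random matrix or scalar, $\|A\|_r=(\E\|A\|^r)^{1/r}$. The letters $c,C$ denote positive absolute constants which may change from line to line. Probability spaces are enlarged when necessary, and couplings with a common marginal are glued along it.

The unit sphere of $\mathbb{C}^d$ has a $1/4$-net with at most $9^{2d}$ points. Hence a random Hermitian matrix satisfies
\begin{equation}\label{net}
\|A\|_r\le C\sup_{|x|=1}\|x^*Ax\|_r,\qquad r\ge d.
\end{equation}

\paragraph{Covariation processes}
Let $(X,Y)$ be a L\'evy process in $\mathbb{M}_{d\times q}\times\mathbb{M}_{d'\times q}$. We call the process with entries $[X,Y^*]_{ij}=\sum_k[X_{ik},\overline{Y}_{jk}]$ a \emph{$q$-covariation}, and we write $[X]=[X,X^*]$. There is a nonrandom matrix $\Psi$, determined by the Brownian parts, such that
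\begin{equation}\label{cov}
[X,Y^*](t)=t\Psi+\sum_{s\le t}\Delta X(s)\Delta Y(s)^*.
\end{equation}
A standard complex $k\times q$ Brownian motion $W$ is normalized by $[W](t)=qt\,\mathrm{I}_k$.

\paragraph{Approximation and coupling}
We use four known results, stated for finite-dimensional Euclidean spaces.

\begin{proposition}[{\cite[Theorem 8.7]{Sato}, \cite[Theorem 15.17]{Ka}}]\label{Conv}
Let $L^n,L$ be L\'evy processes with $L^n(1)\to L(1)$ in law. Suppose that $L^n$ has L\'evy measure $\nu_n$ and no Gaussian part, and that $L$ has L\'evy measure $\nu_L$ and Gaussian covariance $\mathcal{A}$. Then $\int f\,\dd\nu_n\to\int f\,\dd\nu_L$ for bounded continuous $f$ vanishing near zero, and
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Big\|\int_{|V|\le\delta}V\otimes V\,\nu_n(\dd V)-\mathcal{A}\Big\|=0.
\]
Moreover, there are copies of the $L^n$ that converge to $L$ in probability, uniformly on bounded intervals.
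\end{proposition}

\begin{proposition}[\cite{Sak}]\label{Sakh}
Let $\xi_1,\dots,\xi_N$ be independent centered real variables with $\lambda\E(|\xi_k|^3e^{\lambda|\xi_k|})\le\E\xi_k^2$ for some $\lambda>0$ and all $k$. They can be coupled with independent centered Gaussian variables $\xi_k'$ of the same variances so that
\[
\E\exp\Big(c\lambda\max_{k\le N}\Big|\sum_{j\le k}(\xi_j-\xi_j')\Big|\Big)\le1+\lambda\Big(\sum_k\E\xi_k^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proposition}[{\cite[Theorem 8.2.1]{AGS}}]\label{Flow}
Let $F_s$, $0\le s\le T$, be random vectors with weakly continuous laws. Let $v$ be a Borel vector field with $\int_0^T\E|v_s(F_s)|^2\dd s<\infty$. Suppose that, as distributions on $(0,T)$,
\[
\frac{\dd}{\dd s}\E\varphi(F_s)=\E\langle v_s(F_s),\nabla\varphi(F_s)\rangle,\qquad\varphi\in C_c^\infty.
\]
Then there is a process $\Phi$ with absolutely continuous paths such that $\dot\Phi_s=v_s(\Phi_s)$ almost everywhere and $\Phi_s$ has the law of $F_s$ for every $s$.
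\end{proposition}

\begin{proposition}\label{Bern}
Let $\widetilde J$ be a compensated Poisson random measure with intensity $\mathfrak{m}$. If a vector valued function satisfies $\int|f|^k\dd\mathfrak{m}\le k!\,vh^{k-2}$ for all integers $k\ge2$, then
\[
\Big(\E\Big|\int f\,\dd\widetilde J\Big|^r\Big)^{1/r}\le C(\sqrt{vr}+hr),\qquad r\ge2.
\]
\end{proposition}

The last statement is the Hilbert space Bernstein inequality of \cite{PS}. It passes from sums to Poisson integrals by binomial approximation when $\mathfrak{m}$ is finite, and then by truncation.

\section{BGCD L\'evy process ensembles}

Let $\mu$ have characteristic function $e^{\psi_\mu}$, Gaussian variance $a^2$ and L\'evy measure $\nu$. Let $u$ have the uniform law $\omega$ on the unit sphere of $\mathbb{C}^d$. The BGCD process of $\mu$ is the L\'evy process defined by
\[
\E e^{\mathrm{i}\tr(\Theta M_d(t))}=\exp\big(td\,\E\psi_\mu(u^*\Theta u)\big),\qquad\Theta\in\mathbb{H}_d;
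\]
see \cite{BG,CD}. In particular $\tr M_d(t)$ has law $\mu^{*td}$. We recall that, for $|x|=1$,
\begin{equation}\label{sph}
\E(u^*\Theta u)^2=\frac{\tr\Theta^2+(\tr\Theta)^2}{d(d+1)},\qquad
\E|u^*x|^{2k}=\frac{k!\,(d-1)!}{(d+k-1)!}\le\frac{k!}{d^k}.
\end{equation}
The drift of $M_d$ is a multiple of $\mathrm{I}_d$. Its Gaussian part is $a(d+1)^{-1/2}(B+g\mathrm{I}_d)$, where $B$ and $g$ are independent standard Brownian motions in $\mathbb{H}_d$ and $\R$. Its jumps are $\beta_ju_ju_j^*$ at times $t_j$, where $(t_j,\beta_j,u_j)$ are the points of a Poisson measure of intensity $d\cdot\dd t\,\nu(\dd\beta)\,\omega(\dd u)$.

For a finite compactly supported measure $\rho=a^2\delta_0+\beta^2\nu(\dd\beta)$, let $Z^\rho$ be the centered BGCD process with these $a$ and $\nu$. The mass and the first moment of $\rho$ are the second and third cumulants of the underlying law.

\begin{lemma}\label{Max}
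If $\rho$ has mass $\sigma^2$ and is carried by $[-\eps,\eps]$, then for $r\ge d$,
\[
\Big\|\sup_{t\le T}\|Z^\rho(t)\|\Big\|_r\le C\big(\sigma\sqrt{Tr/d}+\eps r/d\big).
\]
\end{lemma}

\begin{proof}
For $|x|=1$ and real $|z|\le d/(2\eps)$, (\ref{sph}) gives
\[
\log\E e^{z\,x^*Z^\rho(T)x}\le T\sigma^2\sum_{k\ge2}|z|^k\eps^{k-2}d^{1-k}\le2T\sigma^2z^2/d.
\]
The exponential maximal inequality yields the stated bound for $\sup_{t\le T}|x^*Z^\rho(t)x|$. Now take the maximum over the net used for (\ref{net}).
\end{proof}

For $A,A'\in\mathbb{V}_d$, let $A\circ A'$ be the traceless part of $(AA'+A'A)/2$. The form $\langle A\circ A',A''\rangle$ on $\mathbb{V}_d$ is symmetric in its three arguments, and
\[
\|A\circ A'\|\le2\|A\|\,\|A'\|,\qquad|A\circ A'|\le\|A\|\,|A'|.
\]
Put $P(u)=uu^*-\mathrm{I}_d/d$ and
\[
\Pi_u\Theta=uu^*\Theta+\Theta uu^*-2(u^*\Theta u)uu^*,\qquad\Theta\in\mathbb{V}_d.
\]
Thus $\Pi_u$ is the orthogonal projection onto $\{uv^*+vu^*:u^*v=0\}$, and
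\begin{equation}\label{Pi}
\tfrac12\Pi_u\Theta=P(u)\circ\Theta+\Theta/d-\langle P(u),\Theta\rangle P(u).
\end{equation}

\begin{lemma}\label{Sphere}
For smooth $\phi:\mathbb{V}_d\to\R$,
\[
\E[P(u)\phi(P(u))]=\frac1{2d}\E[\Pi_u\nabla\phi(P(u))],\qquad\E\Pi_u=\frac2{d+1}\mathrm{Id}.
\]
If $e$ runs over an orthonormal basis of $\mathbb{V}_d$, then $\sum_e(\Pi_ue)\circ e=(d-2)P(u)$ and $\sum_ee\circ e=0$.
\end{lemma}

\begin{proof}
Write $u=z/|z|$ with $z$ a standard complex Gaussian vector. For $\Theta\in\mathbb{V}_d$, differentiate $\E\phi(P(e^{t\Theta}z/|e^{t\Theta}z|))$ at $t=0$. The chain rule gives $\E\langle\Pi_u\Theta,\nabla\phi\rangle$. Differentiating instead the density $\pi^{-d}\exp(-z^*e^{-2t\Theta}z)$ of $e^{t\Theta}z$ gives $2\E[z^*\Theta z\,\phi]=2d\,\E[\langle P(u),\Theta\rangle\phi]$. This proves the first identity. The second follows by taking $\phi$ linear and using (\ref{sph}).

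Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $u^\perp$. The matrices $(uv^*+vu^*)/\sqrt2$, with $v=v_k$ or $v=\mathrm{i}v_k$, are an orthonormal basis of the range of $\Pi_u$. Their squares add up to $(d-2)uu^*+\mathrm{I}_d$. This gives the third identity, and averaging over $u$ gives the fourth.
\end{proof}

\section{Bounded variation case}

The following result extends the representations of \cite[Section 4]{DPR} to arbitrary rank and to rectangular matrices. The construction is theirs, with a singular value decomposition in place of $V=xx^*$. In part (c) the processes themselves are independent, whereas \cite{DPR} obtains independence of their quadratic variations.

\begin{theorem}\label{Rep}
Let $L$ be a L\'evy process in $\mathbb{M}_{d\times d'}$ and let $q\ge1$.

a) $L$ is a $q$-covariation if and only if it has bounded variation and its jumps have rank at most $q$.

b) For $d=d'$, one has $L=[X]$ with $X$ a L\'evy process in $\mathbb{M}_{d\times q}$ if and only if $L$ is nonnegative definite and its jumps have rank at most $q$.

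c) Suppose that $L$ is Hermitian, has bounded variation, and that each jump is nonnegative or nonpositive definite of rank at most $q$. Then $L=[X]-[Y]$ for independent L\'evy processes $X,Y$ in $\mathbb{M}_{d\times q}$.
\end{theorem}

\begin{proof}
Necessity in (a) and (b) follows from (\ref{cov}) and $[X]\ge0$.

For sufficiency write $L(t)=t\Psi+\sum_{s\le t}\Delta L(s)$, with jump measure $J$ and L\'evy measure $\nu_L$. A Borel choice of singular value decomposition factors each $V$ of rank at most $q$ as $V=x(V)y(V)^*$, where both factors have $q$ columns and
\[
|x(V)|^2=|y(V)|^2=\tr(V^*V)^{1/2}\le\sqrt q\,|V|.
\]
If $V\ge0$, these identities give $|x(V)-y(V)|^2=0$. Factor $\Psi=A_1A_2^*$ in the same way, with $k=d\wedge d'$ columns. Take an independent standard complex $k\times q$ Brownian motion $W$, and put
\[
X(t)=q^{-1/2}A_1W(t)+\int_0^t\!\int_{|V|\le1}x(V)\,\dd\widetilde J+\int_0^t\!\int_{|V|>1}x(V)\,\dd J.
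\]
Define $Y$ likewise from $A_2$ and $y(V)$. The integrals exist because $\int(1\wedge|V|)\,\dd\nu_L<\infty$. The pair $(X,Y)$ is a L\'evy process and $[X,Y^*]=L$, which proves (a).

A nonnegative definite L\'evy process has bounded variation, and its drift and jumps are nonnegative definite \cite[Theorem 21.5]{Sato}. Then $X=Y$, which proves (b).

For (c), separate the jumps according to their sign and write $\Psi=\Psi^+-\Psi^-$ with $\Psi^\pm\ge0$. This expresses $L$ as a difference of independent subordinators. Apply (b) to each, with independent Brownian motions.
\end{proof}

\section{Coupling of BGCD processes}

We now compare two centered BGCD processes with small jumps whose underlying laws have the same second and third cumulants.

\begin{theorem}\label{Couple}
Let $\eps>0$ and $n\ge1$. Let $\rho,\rho'$ be measures on $[-\eps,\eps]$ with
\[
\rho(\R)=\rho'(\R)\le n\eps^2,\qquad\int\beta\,\rho(\dd\beta)=\int\beta\,\rho'(\dd\beta).
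\]
For every $d\ge1$ and $r\ge d+\log n$ there is a coupling such that
\[
\Big\|\sup_{t\le1}\|Z^\rho(t)-Z^{\rho'}(t)\|\Big\|_r\le C\eps\,\frac rd.
\]
\end{theorem}

\begin{proof}
We couple both processes with the same quadratic function of a Gaussian path.

\step{Step 1. Reduction to the traceless increments.}
Put $p=2\lceil r\rceil$, $R=p/d$ and $\sigma^2=\rho(\R)$. If $\sigma^2\le\eps^2R$, Lemma \ref{Max} shows that any coupling works. Otherwise choose $N=2^m$, $m\ge0$, with $\eps^2R\le\sigma^2/N<2\eps^2R$, and replace each process $Z(t)$ by $\sigma^{-1}\sqrt N\,Z(t/N)$. Now $\rho,\rho'$ are probability measures on $[-R^{-1/2},R^{-1/2}]$, and we need a coupling on $[0,N]$ with error $C\sqrt R$ in $L^{p/2}$.

Since $N\le n\le e^{p/2}$, taking a maximum of $N$ variables costs at most a factor $e$ in $L^{p/2}$. By Lemma \ref{Max}, the oscillations on unit intervals contribute $C\sqrt R$. It therefore suffices to find one coupling with error $C\sqrt R$ at each integer time.

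Write $Z^\rho(k)-Z^\rho(k-1)=S_k+d^{-1}y_k\mathrm{I}_d$, where $S=(S_k)$ belongs to $\mathcal{H}=\mathbb{V}_d^N$ and $y\in\R^N$. For a sequence $f$ of scalars, matrices or operators and an interval $I$ of integers, put $f_I=\sum_{k\in I}f_k$. Sequences of operators, and the product $\circ$, act on $\mathcal{H}$ coordinatewise. Let $G$ be a centered Gaussian vector in $\mathcal{H}$ with covariance $(d+1)^{-1}\mathrm{Id}$, independent of $Z^\rho$. Set
\[
\lambda=\frac{d+1}{d},\qquad\kappa=\lambda\int\beta\,\rho(\dd\beta),\qquad\text{so that }|\kappa|\le2R^{-1/2}.
\]
We shall define a bilinear map $b:\mathcal{H}\times\mathcal{H}\to\mathcal{H}$ depending only on $d,N$. We shall then couple $(S,y)$ with a copy $\Gamma$ of $G$, independent of $y$, so that
\begin{equation}\label{goal}
\Big\|\Big(S-\Gamma-\frac\kappa3b(\Gamma,\Gamma)\Big)_{[1,k]}\Big\|_{p/2}\le C\sqrt R,\qquad k\le N.
\end{equation}

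This implies the theorem. Indeed, the increments $\xi$ of $\sqrt R\tr Z^\rho$ over intervals of length $1/p$ are centered, have variance one, and have L\'evy measure carried by $[-1,1]$. Thus $\E e^{|\xi|}\le2e$, and Proposition \ref{Sakh} applies with an absolute parameter. It couples $y$ with a vector $y'$ of independent $\mathrm{N}(0,d)$ variables so that
\[
d^{-1}\|(y-y')_{[1,k]}\|_p\le\frac{C(p+\log(Np))}{d\sqrt R}\le C\sqrt R.
\]
We may take $(y,y')$ independent of $\Gamma$. The law of $(\Gamma+\frac\kappa3b(\Gamma,\Gamma),y')$ is then the same for $\rho$ and $\rho'$, and we glue the two couplings along it.

It remains to prove (\ref{goal}). We may assume $d\ge2$.

\step{Step 2. Integration by parts and moment bounds.}
With sums over the jumps in $(k-1,k]$, define
\[
Q_k=\lambda\sum_j\beta_j^2P(u_j),\qquad
\tau_k=a^2+\frac\lambda2\sum_j\beta_j^2\Pi_{u_j},\qquad
\tau_k'=\frac{\lambda^2}2\sum_j\beta_j^3\Pi_{u_j}.
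\]
Scalars stand here for multiples of the identity of $\mathbb{V}_d$. Lemma \ref{Sphere} gives $\E\tau_k=1$ and $\E\tau_k'=\kappa$.

The matrix $S_k$ is the sum of a Gaussian term of covariance $a^2/(d+1)$ and the $L^2$-convergent series $\sum_j\beta_jP(u_j)$. Condition on all $(t_j,\beta_j)$ and on the trace of the Gaussian part. This fixes $y$ and does not change the law of the $u_j$ or of the traceless Gaussian term. Let $\nabla$ be the gradient in $\mathcal{H}$ and put $\partial=\nabla/(d+1)$. Lemma \ref{Sphere}, applied to each $u_j$, and Gaussian integration by parts give
\begin{equation}\label{stein}
\E[S\,\phi(S,y)]=\E[\tau\,\partial\phi(S,y)],\qquad\E[Q\,\phi(S,y)]=\E[\tau'\partial\phi(S,y)]
\end{equation}
for smooth $\phi$ such that $\phi$ and $\nabla\phi$ grow at most polynomially.

The vector $Q/\lambda$ consists of the traceless increments of a BGCD process whose jump bound and variance parameter are both at most $1/R$. So Lemma \ref{Max} yields, for all intervals $I$,
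\begin{equation}\label{SGQ}
\|S_I\|_{2p}+\|G_I\|_{2p}\le C\sqrt{R|I|},\qquad\|Q_I\|_{2p}\le C\sqrt{|I|}.
\end{equation}

Put $K=\tau-1$, and define the symmetric operator $K^0$ by $Kf=Q\circ f+K^0f$. From now on $\theta=P(x)$ for a fixed unit vector $x$. By (\ref{Pi}), $K_I^0\theta$ is the compensated Poisson integral of $\lambda\beta^2(\theta/d-\langle P(u),\theta\rangle P(u))$. This function has Frobenius norm at most $2\beta^2(2/d+|u^*x|^2)$. By (\ref{sph}), the integral of the $j$th power of that norm is at most
\[
|I|\,d\,R^{1-j}C^jj!\,d^{-j}=C^jj!\,|I|\,p^{1-j},\qquad j\ge2.
\]
Proposition \ref{Bern} now gives
\begin{equation}\label{K0}
\big\|\,|K_I^0\theta|\,\big\|_{r'}\le C\sqrt{r'|I|/p},\qquad2\le r'\le2p.
\end{equation}
The estimates for $Q$ and $K^0$ remain valid if the weights $\beta^2$ are replaced by $\sqrt R\beta^3$, which are no larger in modulus. Consequently
\begin{equation}\label{U}
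\big\|\,|U_I\theta|\,\big\|_{2p}\le C\sqrt{|I|}\qquad\text{for }U=K\text{ and }U=\sqrt R\,(\tau'-\kappa).
\end{equation}
We also use that, for $z\in\mathcal{H}$ independent of $G$ and $2\le r'\le2p$,
\begin{equation}\label{gauss}
\|\langle G,z\rangle\|_{r'}\le C\sqrt R\,\big\|\,|z|\,\big\|_{r'}.
\end{equation}

\step{Step 3. Dyadic decomposition.}
For $0\le\ell\le m$, let $\mathcal{D}_\ell$ be the partition of $\{1,\dots,N\}$ into intervals of length $2^\ell$. Let $\mathsf{P}_\ell$ average over these intervals, and put
\[
\mathsf{P}_{m+1}=0,\qquad\mathsf{D}_\ell=\mathsf{P}_\ell-\mathsf{P}_{\ell+1},\qquad\mathsf{M}_\ell=\mathsf{P}_\ell+\mathsf{P}_{\ell+1}.
\]
Define
\[
b_\ell(X,Y)=\mathsf{D}_\ell(\mathsf{P}_\ell X\circ\mathsf{M}_\ell Y),\qquad b=\sum_{\ell=0}^mb_\ell.
\]
Telescoping $\langle K\mathsf{P}_\ell f,\mathsf{P}_\ell f\rangle$, and using that $\mathsf{M}_\ell f$ and $\mathsf{D}_\ell f$ are constant on the intervals of $\mathcal{D}_\ell$, we get
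\begin{equation}\label{para}
\langle Kf,f\rangle=\sum_\ell\langle\mathsf{D}_\ell K^0\mathsf{M}_\ell f+b_\ell(Q,f),f\rangle.
\end{equation}
Each coordinate of $b_\ell(X,Y)$ is a sum of boundedly many terms $O(4^{-\ell})X_I\circ Y_{I'}$ with $I,I'\in\mathcal{D}_\ell$. For $\ell<m$, the coordinates sum to zero over each interval of $\mathcal{D}_{\ell+1}$. Hence, for random $X,Y$, every interval $J$ and $r'\ge1$,
\begin{equation}\label{bil}
\|b_\ell(X,Y)_J\|_{r'}\le C4^{-\ell}(|J|\wedge2^\ell)\max_{I\in\mathcal{D}_\ell}\|X_I\|_{2r'}\max_{I\in\mathcal{D}_\ell}\|Y_I\|_{2r'}.
\end{equation}
For a random $V\in\mathcal{H}$ let $\mathcal{N}(V)=\sup_w\|\langle V,w\rangle\|_p$, where $w$ runs over the vectors $1_{[1,k]}\theta$. By (\ref{net}), $\|V_J\|_p\le C\mathcal{N}(V)$ for every interval $J$.

\step{Step 4. The interpolation and the term $K^0$.}
For $0\le s\le\pi/2$ put $\sn=\sin s$, $\cs=\cos s$ and $F=F_s=\cs S+\sn G$. In Steps 4 and 5 we fix $s>0$.

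Let $A$ be an $\mathcal{H}$-valued polynomial in $\partial$ with random coefficients. Then $\langle A,\nabla\rangle$ is a differential operator. Its derivatives act only on the test function, and it depends only on the polynomial $f\mapsto\langle A(f),f\rangle$. Write $A\simeq A'$ if
\[
\E[(\langle A,\nabla\rangle\varphi)(F,y)]=\E[(\langle A',\nabla\rangle\varphi)(F,y)]\quad\text{for all }\varphi\in C_c^\infty(\mathcal{H}\times\R^N).
\]
We have $G\simeq\sn\partial$ and, by (\ref{stein}), $S\simeq\cs\tau\partial$. With (\ref{para}) this gives
\begin{equation}\label{vel}
\dot F\simeq-\sn\cs K\partial\simeq-\cs V^0-\sn\cs\sum_\ell b_\ell(Q,\partial),\qquad V^0=\sum_\ell\mathsf{D}_\ell K^0\mathsf{M}_\ell G.
\end{equation}

We claim that $\mathcal{N}(V^0)\le C\sqrt R$. Fix $w=1_{[1,k]}\theta$. Let $I_\ell\in\mathcal{D}_\ell$ contain $k$, and put $I_{m+1}=I_m$, $J_0=I_0$ and $J_i=I_i\setminus I_{i-1}$. The variables $\xi_i=2^{-i/2}|K^0_{J_i}\theta|$ are independent, because the $J_i$ are disjoint.

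The vector $\mathsf{D}_\ell w$ is a combination of $1_{I_\ell}\theta$ and $1_{J_{\ell+1}}\theta$ with coefficients in $[-1,1]$. So $z_\ell=\mathsf{M}_\ell K^0\mathsf{D}_\ell w$ vanishes outside $I_{\ell+1}$, and its coordinates have Frobenius norm at most $C2^{-\ell/2}\zeta_\ell$, where $\zeta_\ell=\sum_{i\le\ell+1}2^{(i-\ell)/2}\xi_i$. Two applications of Young's convolution inequality give
\[
\Big|\sum_\ell z_\ell\Big|^2\le C\sum_{i,\ell}2^{-|i-\ell|/2}\zeta_i\zeta_\ell\le C\sum_{i=0}^m\xi_i^2.
\]
By (\ref{K0}), $\E\xi_i^{2j}\le(C/p)^jj!$ for $j\le p/2$. Expand the integer power $p/2$ and compare with a sum of $m+1$ independent exponential variables. This yields $\|\sum_i\xi_i^2\|_{p/2}\le C(m+p)/p\le C$. Since $\langle V^0,w\rangle=\langle G,\sum_\ell z_\ell\rangle$, the claim follows from (\ref{gauss}).

\step{Step 5. The terms containing $Q$.}
We show that there are random vectors $V_\ell$ with
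\begin{equation}\label{level}
b_\ell(Q,\partial)\simeq\kappa\cs\,b_\ell(F,F)+V_\ell,\qquad
\mathcal{N}(V_\ell)\le\frac{C\sqrt R}{\sn}\Big(1\wedge\frac{2^{-\ell/2}}{\sn}\Big).
\end{equation}
If $2^{-\ell/2}>\sn$, take $V_\ell=\sn^{-1}b_\ell(Q,G)-\kappa\cs\,b_\ell(F,F)$ and use (\ref{SGQ}) and (\ref{bil}).

Otherwise we integrate by parts once more. Put $T_\ell=(d+1)^{-1}\sum_eb_\ell(\tau e,e)$, where $e$ runs over an orthonormal basis of $\mathcal{H}$. The last two identities of Lemma \ref{Sphere} give $\E b_\ell(G,G)=0$ and
\[
T_\ell=c_\ell\,\frac{d-2}{2(d+1)}\,2^{-\ell}\,\mathsf{D}_\ell Q,
\]
where $c_\ell=3/2$ for $\ell<m$ and $c_m=1$. Thus $\mathcal{N}(T_\ell)\le C2^{-\ell/2}$ by (\ref{SGQ}). From (\ref{stein}) and Gaussian integration by parts,
\begin{align*}
b_\ell(Q,\partial)&\simeq\cs\,b_\ell(\tau'\partial,\partial),\\
b_\ell(G,G)&\simeq\sn^2b_\ell(\partial,\partial),\\
b_\ell(S,G)+b_\ell(G,S)&\simeq\sn\cs\,[b_\ell(\tau\partial,\partial)+b_\ell(\partial,\tau\partial)],\\
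b_\ell(S,S)&\simeq T_\ell+\cs\,b_\ell(\tau\partial,S)\\
&\simeq T_\ell+\cs\,b_\ell(K\partial,S)+\cs^2b_\ell(\partial,\tau\partial).
\end{align*}
Since $\cs^4+2\cs^2\sn^2+\sn^4=1$, the terms $b_\ell(\partial,\partial)$ cancel in the difference
\begin{multline}\label{cancel}
b_\ell(Q,\partial)-\kappa\cs\,b_\ell(F,F)\simeq\cs\,b_\ell((\tau'-\kappa)\partial,\partial)\\
-\kappa\cs^3\big[T_\ell+\cs\,b_\ell(K\partial,S)+b_\ell(\partial,K\partial)+\sn^2b_\ell(K\partial,\partial)\big].
\end{multline}
Apart from $T_\ell$, the right side consists of terms
\begin{equation}\label{three}
b_\ell(U\partial,S),\qquad b_\ell(U\partial,\partial),\qquad b_\ell(\partial,U\partial),
\end{equation}
with $U$ as in (\ref{U}) and coefficients $O(R^{-1/2})$. It suffices to show that each is equivalent to a random vector $V$ with $\mathcal{N}(V)\le CR2^{-\ell/2}\sn^{-2}$.

Let $\Xi(f,Y,f')$ be $\langle b_\ell(Uf,Y),f'\rangle$ in the first two cases and $\langle b_\ell(Y,Uf),f'\rangle$ in the third. Define a bilinear map $\mathcal{B}$ by
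\begin{equation}\label{swap}
\langle\mathcal{B}(f,Y),f'\rangle=\Xi(\mathsf{P}_\ell f,Y,f')+\Xi((1-\mathsf{P}_\ell)f',Y,f).
\end{equation}
Then $\langle\mathcal{B}(f,Y),f\rangle=\Xi(f,Y,f)$. So each term in (\ref{three}) is equivalent to
\[
\mathcal{B}(\partial,S)\simeq\sn^{-1}\mathcal{B}(G,S)\quad\text{or}\quad
\mathcal{B}(\partial,\partial)\simeq\sn^{-2}\big(\mathcal{B}(G,G)-\E_G\mathcal{B}(G,G)\big),
\]
where $\E_G$ integrates over $G$ only. Let $G'$ be an independent copy of $G$. Jensen's inequality and the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$ give
\[
\mathcal{N}\big(\mathcal{B}(G,G)-\E_G\mathcal{B}(G,G)\big)\le\mathcal{N}\big(\mathcal{B}(G,G)-\mathcal{B}(G',G')\big)\le2\mathcal{N}(\mathcal{B}(G,G')).
\]
We are left to prove $\mathcal{N}(\mathcal{B}(G,Y))\le CR2^{-\ell/2}$ for $Y=S$ and $Y=G'$. In both cases $(U,Y)$ is independent of $G$, and $\|Y_I\|_{2p}\le C\sqrt{R|I|}$. We bound the two terms of (\ref{swap}) with $f=G$ and $f'=w=1_{[1,k]}\theta$.

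For $I\in\mathcal{D}_\ell$, inequalities (\ref{net}), (\ref{gauss}) and (\ref{U}) give
\[
\|(U\mathsf{P}_\ell G)_I\|_{2p}=2^{-\ell}\|U_IG_I\|_{2p}\le C2^{-\ell}\sup_{|x|=1}\|\langle G_I,U_IP(x)\rangle\|_{2p}\le C\sqrt R.
\]
By (\ref{bil}), the first term has $L^p$ norm at most $C2^{-\ell}\sqrt R\sqrt{R2^\ell}=CR2^{-\ell/2}$.

For the second term, $X=U(1-\mathsf{P}_\ell)w$ is supported by the interval $I\in\mathcal{D}_\ell$ containing $k$. Moreover
\[
X_I=U_{I\cap[1,k]}\theta-2^{-\ell}|I\cap[1,k]|\,U_I\theta,
\]
so $\|\,|X_I|\,\|_{2p}\le C2^{\ell/2}$. The second term is a sum of boundedly many expressions $O(4^{-\ell})\langle X_I\circ Y_J,G_{J'}\rangle$ with $J,J'\in\mathcal{D}_\ell$. By (\ref{gauss}), each has $L^p$ norm at most
\[
C4^{-\ell}\sqrt{R2^\ell}\;\big\|\,|X_I|\,\big\|_{2p}\,\|Y_J\|_{2p}\le CR2^{-\ell/2}.
\]
This proves (\ref{level}).

\step{Step 6. Construction of the coupling.}
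By (\ref{vel}) and (\ref{level}),
\[
\dot F_s\simeq-\kappa\sn\cs^2b(F_s,F_s)+W_s,\qquad W_s=-\cs V^0-\sn\cs\sum_\ell V_\ell,
\]
where $W_s$ is jointly measurable and
\[
\mathcal{N}(W_s)\le C\sqrt R\Big(1+\sum_{\ell\ge0}1\wedge\frac{2^{-\ell/2}}{\sn}\Big)\le C\sqrt R\,\log\frac e{\sin s}.
\]
The last bound is square integrable on $(0,\pi/2)$. Choose a jointly Borel version of $v_s(F_s,y)=\E[W_s\mid F_s,y]$. Apply Proposition \ref{Flow} to $(F_s,y)$, with zero velocity in the second variable. We obtain a process $(\Phi_s,y)$ with the same law as $(F_s,y)$ for each $s$, such that
\[
\dot\Phi_s=-\kappa\sn\cs^2b(\Phi_s,\Phi_s)+v_s(\Phi_s,y),\qquad\int_0^{\pi/2}\mathcal{N}(v_s(\Phi_s,y))\,\dd s\le C\sqrt R.
\]
Identify $(\Phi_0,y)$ with $(S,y)$ and put $\Gamma=\Phi_{\pi/2}$. This is a copy of $G$ independent of $y$.

Let $J\in\mathcal{D}_i$. Then $b_\ell(\Phi_s,\Phi_s)_J=0$ for $\ell<i$. For $\ell\ge i$, its $L^p$ norm is at most $CR2^{i-\ell}$ by (\ref{SGQ}) and (\ref{bil}). Integrating the differential equation, we find
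\[
\|(\Phi_s-\Gamma)_J\|_p\le C|\kappa|R+C\sqrt R\le C\sqrt R
\]
for every dyadic $J$ and every $s$. Now apply (\ref{bil}), with $r'=p/2$, to
\[
b(\Phi_s,\Phi_s)-b(\Gamma,\Gamma)=\sum_\ell\big[b_\ell(\Phi_s-\Gamma,\Phi_s)+b_\ell(\Gamma,\Phi_s-\Gamma)\big].
\]
Each partial sum of this vector has $L^{p/2}$ norm at most $C\sum_\ell2^{-\ell}\sqrt R\sqrt{R2^\ell}\le CR$. Since $\int_0^{\pi/2}\sn\cs^2\dd s=1/3$,
\[
S-\Gamma-\frac\kappa3b(\Gamma,\Gamma)=\int_0^{\pi/2}\Big(\kappa\sn\cs^2\big[b(\Phi_s,\Phi_s)-b(\Gamma,\Gamma)\big]-v_s(\Phi_s,y)\Big)\dd s,
\]
and (\ref{goal}) follows.
\end{proof}

\section{Approximation by covariation processes}

\paragraph{The possible limits}
In the limit, the restriction on the rank of the jumps also constrains the Gaussian part.

\begin{theorem}\label{Closure}
Let $L$ be a L\'evy process in $\mathbb{M}_{d\times d'}$ with Gaussian covariance $\mathcal{A}$, and let $q\ge1$. The following are equivalent.

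a) There are $q$-covariations $L^n$ with $L^n(1)\to L(1)$ in law.

b) There are $q$-covariations that converge to $L$ almost surely, uniformly on bounded intervals.

c) The jumps of $L$ have rank at most $q$, and $\mathcal{A}=\sum_iV_i\otimes V_i$ for finitely many matrices $V_i$ of rank at most $q$.
\end{theorem}

\begin{proof}
Let $\mathcal{K}_q$ be the convex cone of the operators in (c). It is generated by the operators $V\otimes V$ with $|V|=1$ and $\operatorname{rank}V\le q$. These form a compact set and have trace one, so $\mathcal{K}_q$ is closed.

Assume (a). By (\ref{cov}), $L^n$ has no Gaussian part, and its L\'evy measure $\nu_n$ is carried by the closed set of matrices of rank at most $q$. In particular $\int_{|V|\le\delta}V\otimes V\,\dd\nu_n\in\mathcal{K}_q$. Proposition \ref{Conv} gives (c).

Assume (c). The Gaussian part of $L$ has the law of $\sum_iV_ig_i$, with independent real Brownian motions $g_i$. Replace the $g_i$ by independent compensated Poisson processes of rate $n$ and jump size $n^{-1/2}$. Remove also the compensated jumps of $L$ of norm at most $1/n$. The resulting processes converge in law to $L$ at time one. Proposition \ref{Conv} and a passage to a subsequence give copies that converge as in (b). They are $q$-covariations by Theorem \ref{Rep}. Finally, (b) implies (a).
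\end{proof}

\begin{corollary}
A Hermitian L\'evy process whose law is invariant under unitary conjugation is a limit of $1$-covariations if and only if it is a BGCD process. For $d\ge2$, the standard Brownian motion in $\mathbb{H}_d$ is not such a limit.
\end{corollary}

\begin{proof}
A BGCD process has rank one jumps and covariance $a^2d\,\E(uu^*\otimes uu^*)\in\mathcal{K}_1$.

Conversely, let $L$ be Hermitian and invariant, and let (c) hold with $q=1$. The $V_i$ are orthogonal to all skew-Hermitian matrices, so $V_i=\pm x_ix_i^*$. Averaging over the unitary group shows that $\mathcal{A}$ is a nonnegative multiple of $\E(uu^*\otimes uu^*)$. Invariance also makes the drift scalar, and makes the L\'evy measure the image of a product $d\cdot\nu\otimes\omega$ under $(\beta,u)\mapsto\beta uu^*$. Hence $L$ is a BGCD process. The last assertion follows from (\ref{sph}).
\end{proof}

\paragraph{The rate for BGCD processes}
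For the lower bound we need a weak estimate of Wegner type.

\begin{lemma}\label{Weg}
For $D\in\mathbb{H}_d$ and $\delta>0$, the probability that $A=(d+1)^{-1/2}B(1)+D$ has at least $d/2$ eigenvalues in $[-\delta,\delta]$ is at most $8\pi\delta$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $A$, let $N_\delta$ count those in $[-\delta,\delta]$, and put $f(x)=\arctan(x/\delta)$. The divided differences $f[x,x']$ are positive, and are at least $1/(2\delta)$ on $[-\delta,\delta]^2$. Gaussian integration by parts gives
\[
\frac{\E N_\delta^2}{2\delta}\le\E\sum_{i,j}f[\lambda_i,\lambda_j]=\sqrt{d+1}\;\E\tr\big(B(1)f(A)\big)\le\pi d^2,
\]
because $\E|B(1)|\le d$ and $|f(A)|\le\pi\sqrt d/2$. Apply Markov's inequality.
\end{proof}

Recall the definitions (\ref{eps}) and (\ref{err}).

\begin{theorem}\label{Rate}
There are absolute constants $c,C>0$ such that, for every infinitely divisible law $\mu$ on $\R$ and all $n,d\ge1$,
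\[
c\,\eps_\mu(9n)\le e_{n,d}(\mu)\le C\Big(1+\frac{\log n}d\Big)\eps_\mu(n).
\]
The upper bound is achieved by the BGCD process of a shifted compound Poisson law $\mu_n$ that does not depend on $d$. Under the same coupling, the uniform error on $[0,1]$ satisfies the upper bound with probability at least $1-n^{-2}e^{-d}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\eps=\eps_\mu(n)$. If $\eps=0$, then $a=0$ and $\nu(\R)\le n$, and we take $\mu_n=\mu$. Otherwise $H_\mu(\eps)=n$ by continuity. Write $M_d=Z^\rho+D$, where $\rho=a^2\delta_0+\beta^2\nu|_{[-\eps,\eps]}$ and the independent process $D$ consists of a drift and the jumps of norm greater than $\eps$. Put
\[
\rho'=\rho_+\delta_\eps+\rho_-\delta_{-\eps},\qquad\rho_\pm=\frac12\int\Big(1\pm\frac\beta\eps\Big)\rho(\dd\beta).
\]
The measures $\rho,\rho'$ have the same mass, at most $n\eps^2$, and the same first moment. With independent summands, $Z^{\rho'}+D$ is the BGCD process of a law $\mu_n$ with no Gaussian part and L\'evy measure
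\[
\nu|_{\{|\beta|>\eps\}}+\eps^{-2}\rho'.
\]
This measure has mass $H_\mu(\eps)=n$. So the process has jump rate $nd$, and it is a $1$-covariation by Theorem \ref{Rep}. Apply Theorem \ref{Couple} with $r=d+2\log n$, independently of $D$. This bounds the expectation, and Markov's inequality in $L^r$ gives the probability estimate.

\smallskip
\emph{Lower bound.} We may assume $\eps=\eps_\mu(9n)>0$, so that $H_\mu(\eps)=9n$. Let $L$ be a $1$-covariation with jump rate at most $nd$, coupled with $M_d$ in any way. Let $\eta\in(0,1)$ be an absolute constant, to be chosen below.

Suppose first that $\nu(|\beta|>\eta\eps)\ge8n$. With probability at least $1/2$, $M_d$ has at least $4nd$ jumps of norm greater than $\eta\eps$ in $[0,1]$, by Chebyshev's inequality. With probability at least $3/4$, $L$ has fewer than $4nd$ jumps there. On the intersection, $M_d-L$ has a jump of norm greater than $\eta\eps$. Hence the expected uniform error is at least $\eta\eps/8$.

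Suppose now that $\nu(|\beta|>\eta\eps)<8n$. Then $a^2\delta_0+\beta^2\nu|_{[-\eta\eps,\eta\eps]}$ has mass at least $n\eps^2$. Let $\rho_0$ be its multiple of mass $\eps^2/16$, and let $\bar\beta$ be its barycenter. For $h=1/(16n)$, the matrix $M_d(h)$ has the law of $Z^{\rho_0}(1)$ plus an independent matrix. Apply Theorem \ref{Couple} to $\rho_0$ and $(\eps^2/32)(\delta_0+\delta_{2\bar\beta})$, with $2\eta\eps$ and $\eta^{-2}$ in place of $\eps$ and $n$. We obtain a matrix
\[
M'=\frac{\eps}{\sqrt{32}}\,\frac{B(1)}{\sqrt{d+1}}+D',\qquad\E\|M_d(h)-M'\|\le C\eps\,\eta\log(e/\eta),
\]
with $D'$ Hermitian and independent of $B(1)$.

With probability at least $3/4$, $L$ has fewer than $d/4$ jumps in $[0,h]$. The Hermitian part of $L(h)$ then agrees with a fixed nonrandom Hermitian matrix $D_0$ on a subspace of dimension greater than $d/2$. By Lemma \ref{Weg} with $\delta=1/128$, with probability at least $3/4$ the matrix $M'-D_0$ has fewer than $d/2$ eigenvalues of modulus at most $\eps/768$. When both events occur, the min-max principle gives $\|M'-L(h)\|\ge\eps/768$. Thus
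\[
\E\|M_d(h)-L(h)\|\ge\eps/1536-C\eps\,\eta\log(e/\eta),
\]
and it remains to choose $\eta$ small enough.
\end{proof}

Since $\eps^2H_\mu(\eps)\to a^2$ as $\eps\downarrow0$, we have $\sqrt n\,\eps_\mu(n)\to a$. So $\sup_de_{n,d}(\mu)=O(n^{-1/2}\log n)$ for every $\mu$, without moment assumptions. For a nondegenerate $\alpha$-stable law, $\eps_\mu(n)$ is a multiple of $n^{-1/\alpha}$, and this is the exact order of $e_{n,d}(\mu)$ for $d\ge\log n$.

To see that the logarithmic term is needed, we use an argument of Erd\H{o}s--R\'enyi type \cite{ER}. It has to be uniform over the jump distributions of the approximating process.

\begin{lemma}\label{Log}
There is $c>0$ such that the following holds for all sufficiently large $T$. If a standard real Brownian motion $g$ is coupled with a real compound Poisson process $\zeta$, with arbitrary drift and jump rate at most one, then
\[
\Pr\Big(\sup_{t\le T}|g(t)-\zeta(t)|>c\log T\Big)\ge\frac12.
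\]
\end{lemma}

\begin{proof}
Otherwise, along a sequence $T\to\infty$, there are such couplings and numbers $\delta=o(\log T)$ for which $\Omega_T=\{\sup_{t\le T}|g-\zeta|\le\delta\}$ has probability at least $1/2$. Delete the jumps of $\zeta$ of modulus greater than $2\delta$. On $\Omega_T$ this does not change the path up to time $T$.

Put $h=(\log T)/400$ and consider $m=\lfloor T/h\rfloor$ consecutive intervals of length $h$. With probability at least $1-2mT^{-3/2}$, on each of them $g$ stays within $\sqrt{3h\log T}<0.087\log T$ of its initial value. Therefore
\[
\pi_T=\Pr\Big(\sup_{t\le h}|\zeta(t)|>0.09\log T\Big)
\]
satisfies $(1-\pi_T)^m\ge1/3$ for large $T$, and so $\pi_T\le2/m$. The strong Markov property and the bound on the jumps give $\Pr(|\zeta(h)|>0.1\,k\log T)\le\pi_T^k$. Hence
\[
\E e^{4|\zeta(h)|}\le\sum_{k\ge0}T^{0.4(k+1)}(2/m)^k\le2T^{0.4}.
\]
The same bound holds for $g(h)$.

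Let $\chi(z)=\log\E e^{z\zeta(1)}$ and $z\in\{\pm1,\pm2\}$. Average $e^{z\xi}$ over the $m$ increments $\xi$ of $\zeta$, and likewise over those of $g$. By Chebyshev's inequality, these averages differ from $e^{h\chi(z)}$ and $e^{hz^2/2}$ by quantities tending to zero in probability. On $\Omega_T$ their ratio lies in $[e^{-4\delta},e^{4\delta}]$. Since $\delta=o(h)$, it follows that $\chi(z)\to z^2/2$.

If $\nu_\zeta$ is the L\'evy measure of $\zeta$, then $f(z)=\int(\cosh zx-1)\nu_\zeta(\dd x)$ is the even part of $\chi$. Thus $f(1)\to1/2$ and $f(2)\to2$. But $\nu_\zeta(\R)\le1$ implies
\[
f(2)=4f(1)+2\int(\cosh x-1)^2\nu_\zeta(\dd x)\ge4f(1)+2f(1)^2,
\]
which in the limit reads $2\ge5/2$.
\end{proof}

\begin{theorem}\label{Exact}
Suppose that $a>0$ and $\int_{|\beta|\le1}|\beta|^\alpha\nu(\dd\beta)<\infty$ for some $\alpha<2$. There are constants $c_\mu,C_\mu>0$, depending only on $\mu$, such that for all $n,d\ge1$,
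\[
\frac{c_\mu}{\sqrt n}\Big(1+\frac{\log n}d\Big)\le e_{n,d}(\mu)\le\frac{C_\mu}{\sqrt n}\Big(1+\frac{\log n}d\Big).
\]
\end{theorem}

\begin{proof}
We have $a/\sqrt n\le\eps_\mu(n)\le C_\mu/\sqrt n$. By Theorem \ref{Rate}, it only remains to prove $e_{n,d}(\mu)\ge c_\mu\log n/(d\sqrt n)$ for $n\ge n_0(\mu)$. We may assume $1\le\alpha<2$.

Let $L$ be a $1$-covariation with jump rate at most $nd$, coupled with $M_d$. The real L\'evy process $\xi(t)=\tr M_d(t/d)$ has law $\mu$ at time one. The process $\zeta(t)=\operatorname{Re}\tr L(t/d)$ is compound Poisson with drift and has rate at most $n$. Moreover
\[
\sup_{t\le1}|\xi(t)-\zeta(t)|\le d\,\sup_{t\le1}\|M_d(t)-L(t)\|.
\]
Write $\xi=ag+\xi'$, where $\xi'$ has no Gaussian part, and put $t_n=n^{-\alpha/2}$. By the Burkholder--Davis--Gundy inequality and $(\sum\beta_j^2)^{\alpha/2}\le\sum|\beta_j|^\alpha$, the supremum on $[0,t_n]$ of the compensated jumps of size at most one has $\alpha$th moment $O(t_n)$. The drift contributes $O(t_n)$, and a larger jump occurs with probability $O(t_n)$. Thus $\sqrt n\sup_{t\le t_n}|\xi'(t)|$ is bounded in probability, with a law that does not depend on $d$.

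Apply Lemma \ref{Log} to $\sqrt n\,g(t/n)$ and $a^{-1}\sqrt n\,\zeta(t/n)$, with $T=n^{1-\alpha/2}$. For $n\ge n_0(\mu)$ it follows that $\sup_{t\le t_n}|\xi-\zeta|\ge c_\mu\log n/\sqrt n$ with probability at least $1/4$.
\end{proof}

\section{Final remarks}

\begin{enumerate}
\item By Weyl's inequality, the upper bound of Theorem \ref{Rate} controls all ordered eigenvalue paths at once, including the extreme ones. Applying the theorem to $\mu^{*T}$ and $nT$, for $T\ge1$, gives the error $C(1+d^{-1}\log(nT))\eps_\mu(n)$ on $[0,T]$. The accuracy $C\eps_\mu(n)$ therefore persists as long as $nT\le e^d$.

\item For an $\alpha$-stable law with $\alpha<2$, simply discarding the compensated small jumps, so as to keep the rate $nd$, leaves a root mean square error of order at least $n^{1/2-1/\alpha}$. For $d\ge\log n$, Theorem \ref{Rate} gains a factor $\sqrt n$. Its coupling uses the whole path, and we do not claim that $M_d$, $X$ and $Y$ are L\'evy processes in a common filtration.

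\item We have proved that the term $d^{-1}\log n$ is necessary only under the assumptions of Theorem \ref{Exact}. The exact order for $d<\log n$ is left open for other laws. It would also be of interest to obtain rates for all the processes of Theorem \ref{Closure}, since Section 5 relies on the uniform distribution of the jump directions.
\end{enumerate}

\end{document}
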